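# How Fast Do Bounds on Treatment Effects Close in the Hyper-Rectangle Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the hyper-rectangle model when each of its $J$ thresholds can be moved only within $[\epsilon,1-\epsilon]$. If the density of unobserved heterogeneity is bounded above and away from zero, the sharp bounds on a mean potential outcome have width of exact order $\epsilon^\kappa$. The integer $\kappa$ depends only on the assignment rule, is found by linear algebra, and is at most the largest rank of a leading term. Binary instruments, one per threshold, attain this order. For monotone rules it is the order of Manski's bounds. For other rules it can be far smaller: almost every rule has $\kappa>J/12$, while instrument exogeneity alone gives an exponent of at most two. I also find the exact exponents under smoothness restrictions, for effects on the treated, and for policies that change the rule.

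## 1 Introduction

Many programs assign treatment by combining several criteria. A training agency may place applicants according to the tests they pass, and a clinic may select a therapy from a panel of indicators. Instruments shift the cutoffs, but rarely so far that everyone passes or everyone fails. Average treatment effects are then only bounded, and it matters how much is gained from stronger instruments.

The hyper-rectangle model of Lee and Salanié (2018) describes such programs by a Boolean function of $J$ threshold crossings. Tian (2025) writes this function as a polynomial and shows how its leading terms govern the identification of marginal treatment responses, letting each threshold range over all of $(0,1)$. I ask what happens just short of that limit. If the thresholds stay at distance $\epsilon$ from the boundary, how wide is the identified set, and how does its width depend on the rule?

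A natural guess is that the width is proportional to $\epsilon$, since that is the order of the share of people for whom some criterion cannot be switched. The guess is right with one threshold and wrong in general. A rule can allow the researcher to recover the contribution of everyone who is unresponsive on fewer than $\kappa$ criteria. I identify the largest such $\kappa$ and prove that it gives the exact order of the sharp bounds.

The literature on identification at infinity (Heckman, 1990) and on bounds (Manski, 1990) provides the benchmark. With one threshold, Heckman and Vytlacil (2001) show that the sharp bounds coincide with Manski's, whose width is linear in $\epsilon$. For several thresholds, Lee and Salanié (2018, Section 3.1 of the arXiv version) integrate the marginal treatment response over the threshold support and impute worst cases elsewhere. This also gives a width of order $\epsilon$. The closest work is Bai et al. (2024). They prove that a selection model adds nothing to instrument exogeneity for average effects if each treatment has an instrument value that maximally encourages it. They also give examples in which other models do add information, including one in which compliers and defiers are recovered by summing over instrument values.

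A second strand computes bounds for a given support. Mogstad, Santos and Torgovitsky (2018) use linear programs in the one-threshold model, where Tan, Blanchet and Syrgkanis (2026) obtain closed forms. Kamat, Norris and Pecenco (2023) extend the programming approach to several thresholds. Heckman and Pinto (2018), Navjeevan, Pinto and Santos (2023) and Goff (2024) relate point identification to the row space of a matrix of response types. I use that row-space argument in Lemma 3.1. To my knowledge, the rate at which the bounds close has not been determined for general rules.

This paper makes three contributions. First, it gives that rate for every rule, with matching upper and lower bounds. Comparing it with the rate under exogeneity alone measures the identifying power of the hyper-rectangle structure. Second, it relates the exponent to the leading terms, classifies the rules with the largest possible exponent, and shows that the identifying power grows linearly in $J$ for almost every rule. Third, it extends the rate to counterfactual assignment rules.

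Section 2 sets out the model. Section 3 derives the width of the identified set, and Section 4 studies the exponent. Section 5 covers other treatment effects, and Section 6 concludes. Proofs are in the Appendix.

## 2 Hyper-Rectangle Model

### 2.1 Model Basics

Covariates are held fixed. There are treatments $k=1,\dots,T$, potential outcomes $Y_k$, instruments $Z$, and unobserved heterogeneity $V\in(0,1)^J$ with density $f$. For thresholds $q\in(0,1)^J$, let $S(v,q)$ be the vector with entries $\mathbb 1\{v_j<q_j\}$. The treatment indicators and the observed outcome are
$$D_k=\mathbb 1\{D=k\}=d_k\big(S(V,Q(Z))\big),\qquad Y=\sum_kY_kD_k ,$$
where $d_1,\dots,d_T:\{0,1\}^J\to\{0,1\}$ are known, nonconstant, and sum to one.

I identify each function on $\{0,1\}^J$ with its multilinear polynomial, so that
$$d_k(x)=\sum_{l\subseteq\{1,\dots,J\}}c^k_l\prod_{j\in l}x_j .$$
In the terminology of Tian (2025), a set $l$ with $c_l^k\ne0$ is a *term* of *rank* $|l|$. It is *leading* if no other term includes it.

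Let $G_k(\cdot\mid v)$ be the law of $Y_k$ given $V=v$. Its mean $m_k(v)$ is the marginal treatment response (MTR).

**Assumption 1 (Independence and Regularity).** $(Y_1,\dots,Y_T,V)$ is independent of $Z$, and $0\le Y_k\le\bar Y$. The functions $f$ and $m_k$ are continuous on $(0,1)^J$, and $f$ is positive.

**Assumption 2 (Limited Support).** The support $\mathcal Q$ of $Q(Z)$ lies in a box $\prod_j[\underline q_j,\overline q_j]$, with $0<\underline q_j<\overline q_j<1$, and contains its $2^J$ corners.

For $x\in\{0,1\}^J$, the corner $q^x$ has $j$th entry $\underline q_j$ if $x_j=0$ and $\overline q_j$ if $x_j=1$. The smallest support allowed comes from $J$ binary instruments, each moving one threshold. The largest is the whole box.

I treat $f$ and $Q$ as known. The data reveal
$$\Pr(Y\in A,D=k\mid Q(Z)=q)=\int d_k(S(v,q))\,G_k(A\mid v)f(v)\,dv,\qquad q\in\mathcal Q. \tag{2.1}$$
The identified set for $\theta_k=E[Y_k]$ consists of the values generated by all $(G_1,\dots,G_T)$ that satisfy Assumption 1 and reproduce (2.1). It is an interval, and $W_k$ denotes its width.

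Lower bounds on $W_k$ require that the true outcomes be nondegenerate.

**Assumption 3 (Outcome Overlap).** There are $\delta>0$ and probability measures $\nu_0,\nu_1$ on $[0,\bar Y]$ such that the true laws satisfy $G_k(\cdot\mid v)\ge\delta(\nu_0+\nu_1)$ for all $k$ and $v$. The mean of $\nu_1$ exceeds that of $\nu_0$ by $\Delta>0$.

A binary outcome with conditional probabilities bounded away from zero and one is an example. The next assumption is invoked only where stated.

**Assumption 4 (Bounded Density).** $0<\underline f\le f\le\bar f<\infty$.

### 2.2 Compliance Types

**Definition 1 (Type).** An individual's type is $\rho\in\{0,1,*\}^J$, where $\rho_j=1$ if $V_j<\underline q_j$, $\rho_j=0$ if $V_j\ge\overline q_j$, and $\rho_j=*$ otherwise. The number of entries other than $*$ is $|\rho|$.

An individual responds to threshold $j$ exactly when $\rho_j=*$. Let $C_\rho$ be the set of $v$ of type $\rho$, and let $\pi_\rho=\Pr(V\in C_\rho)$.

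Write $\rho(x)$ for the vector obtained from $x$ by replacing $x_j$ with $\rho_j$ whenever $\rho_j\neq *$. For a multilinear polynomial $p$, put $p^\rho(x)=p(\rho(x))$. At the corner $q^x$, type $\rho$ has $S=\rho(x)$. Hence
$$g_k(x)\equiv E[YD_k\mid Q(Z)=q^x]=\sum_\rho d_k^\rho(x)\int_{C_\rho}m_kf . \tag{2.2}$$

**Definition 2 (Null Combination).** A null combination for $d_k$ is a vector of real weights $(\mu_\rho)$ with
$$\sum_\rho\mu_\rho\,d_k^\rho\equiv0,\qquad\sum_\rho\mu_\rho=1 .$$
Its *order* is the largest $|\rho|$ with $\mu_\rho\ne0$.

**Definition 3 (Identification Exponent).** The identification exponent $\kappa_k$ is the smallest order of a null combination for $d_k$.

A point where $d_k$ vanishes gives a null combination of order $J$. There is none of order zero, because $d_k\not\equiv0$. Thus $1\le\kappa_k\le J$.

## 3 Width of the Identified Set

### 3.1 General Supports and Distributions

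Write $\langle\phi,p\rangle=\sum_{x\in\{0,1\}^J}\phi(x)p(x)$. By (2.2), any weights $\phi$ on the corners satisfy
$$\theta_k-\langle\phi,g_k\rangle=\sum_\rho\big(1-\langle\phi,d_k^\rho\rangle\big)\int_{C_\rho}m_kf . \tag{3.1}$$
Type $\rho$ contributes no error if $\langle\phi,d_k^\rho\rangle=1$. Null combinations are the only obstruction to arranging this for many types at once.

**Lemma 3.1.** *For any set $\mathcal R$ of types, exactly one of the following holds: some null combination is supported in $\mathcal R$, or some $\phi$ satisfies $\langle\phi,d_k^\rho\rangle=1$ for all $\rho\in\mathcal R$.*

So $\kappa_k$ is the largest integer such that one set of weights counts every type with $|\rho|<\kappa_k$ correctly. The weights may be negative.

A null combination is limited by the rarest type it uses. Define
$$\tau_k=\max_{\mu\text{ null}}\ \min_{\rho:\,\mu_\rho\ne0}\pi_\rho .$$

**Theorem 3.1.** *Under Assumptions 1–3, there are positive constants $c,C$ depending only on $d_k$ such that:*

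*(a) $W_k\le C\bar Y\tau_k$.*

*(b) If $\mathcal Q$ consists of the corners, then $W_k\ge c\,\delta\Delta\,\tau_k$.*

*(c) If Assumption 4 holds, then $W_k\ge c\,\delta\Delta\,(\underline f/\bar f)\,\tau_k$ for every $\mathcal Q$.*

Part (c) allows the researcher to observe the entire outcome distribution on the whole box. This improves on $2^J$ conditional means by at most a constant factor.

### 3.2 The Rate

From now on, $\underline q_j=\epsilon$ and $\overline q_j=1-\epsilon$, with $0<\epsilon\le1/4$. The symbol $\asymp$ means that a ratio lies between positive constants that do not depend on $\epsilon$ or $\mathcal Q$.

For comparison, let $W_k^{IV}$ be the width of the identified set when the selection model is dropped. Only the bounds on the outcomes and the independence of $(Y_1,\dots,Y_T)$ from $Z$ are kept. Let
$$\beta_k=\max_{x\in\{0,1\}^J}\ \min_{y:\,d_k(y)=0}\operatorname{dist}(x,y),$$
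where dist is the Hamming distance.

**Theorem 3.2 (Exact Rate).** *Under Assumptions 1–4,*
$$W_k\asymp\epsilon^{\kappa_k},\qquad W_k^{IV}\asymp\epsilon^{\beta_k}.$$

The selection model is therefore worth exactly $\kappa_k-\beta_k$ powers of $\epsilon$.

**Example 1 (Two-Way Flows).** Let $J=2$, and treat those who cross exactly one threshold, as in Lee and Salanié (2018). Then $d_1=x_1+x_2-2x_1x_2$. Anyone who responds to at least one threshold is treated at exactly two of the four corners. Taking $\phi\equiv\frac12$ in (3.1) gives
$$E[Y_1]=\frac12\sum_{x\in\{0,1\}^2}E[YD_1\mid Q(Z)=q^x]+O(\epsilon^2).$$
Suppose that $V$ is uniform, $m_1$ is constant and $\epsilon=0.05$. Imputing worst cases outside the box gives a width of $0.19\bar Y$, and Manski's bounds give $0.095\bar Y$. Equation (3.1) gives at most $4\epsilon^2\bar Y=0.01\bar Y$.

The lower bound on $W_k$ remains valid if $f$ or $Q$ is unknown. The weights that attain the upper bound depend only on the rule. To use them, it is enough to know which instrument values are the corners and to have a bound on the share of types with $|\rho|\ge\kappa_k$.

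Assumption 4 makes that share of order $\epsilon^{\kappa_k}$. Under strong tail dependence it can be larger, and the gain can disappear. Parts (a) and (b) of Theorem 3.1 still apply in that case.

### 3.3 Smooth Marginal Treatment Responses

Smoothness permits extrapolation toward the boundary. For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^J$. It controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$.

**Theorem 3.3.** *Let Assumptions 1–4 hold, with $\mathcal Q=[\epsilon,1-\epsilon]^J$ and $\|f\|_s<\infty$. Add to the model the restriction $\|m_k\|_s\le B$, and suppose that the true MTR satisfies it strictly. Then $W_k\asymp\epsilon^{\kappa_k+s}$ as $\epsilon\to0$.*

One unit of $\kappa_k$ is thus worth as much as one bounded derivative of the MTR.

## 4 The Exponent and the Leading Terms

### 4.1 Bounds and Extreme Cases

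Let $r_k$ be the largest rank of a leading term of $d_k$. Let $\gamma_k$ be the smallest $|\rho|$ with $d_k^\rho\equiv0$, that is, the fewest criteria whose results can rule out treatment $k$. In Boolean function theory these are the degree and the minimum size of a zero-certificate (Buhrman and de Wolf, 2002).

Call $d_k$ *monotone* if, in each coordinate, it is either nondecreasing or nonincreasing. Call it *$t$-resilient* if the average of $d_k^\rho$ over $\{0,1\}^J$ is the same for all $|\rho|\le t$. This notion comes from cryptography (Siegenthaler, 1984; Chor et al., 1985), although I do not require the average to be one half.

**Theorem 4.1.** *For every rule:*

*(a) $\beta_k\le\kappa_k\le\min\{r_k,\gamma_k\}$.*

*(b) If $d_k$ is monotone, then $\kappa_k=\beta_k$.*

*(c) If $d_k$ is $t$-resilient, then $\kappa_k>t$.*

*(d) $\kappa_k=J$ if and only if $d_k$ vanishes at exactly one point, or $d_k$ is the indicator that $\sum_jx_j$ is odd, or the indicator that it is even.*

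Part (a) gives leading terms a quantitative role. Their ranks limit how fast the bounds can close. Part (b) agrees with Bai et al. (2024), since a monotone $d_k$ has a corner that maximally encourages treatment $k$.

| Treatment | $d_k$ | $\beta_k$ | $\kappa_k$ | $r_k$ |
|---|---|---|---|---|
| Double hurdle, treated | $x_1x_2$ | 1 | 1 | 2 |
| Double hurdle, untreated | $1-x_1x_2$ | 2 | 2 | 2 |
| Two-way flows | $x_1+x_2-2x_1x_2$ | 1 | 2 | 2 |
| Three tests agree | $x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3)$ | 1 | 2 | 2 |
| First test selects the second | $x_1x_2+(1-x_1)x_3$ | 1 | 1 | 2 |
| Odd number of crossings | $\sum_jx_j \bmod 2$ | 1 | $J$ | $J$ |

The fourth row is Tian's (2025, Figure 3) example of a rule with no full-rank leading term. It is 1-resilient, as is its complement, so both have exponent two. The MTRs of these treatments are not point identified even with full support. Yet the bounds on their means close quadratically.

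In the fifth row, $d_k^{(*,0,*)}+d_k^{(*,*,0)}-d_k\equiv0$ is a null combination of order one, although $r_k=\gamma_k=2$. The upper bound in part (a) can therefore be strict.

### 4.2 Typical Rules

The parity rule might suggest that large gains require exact symmetry. The next result shows that they do not.

**Theorem 4.2.** *Fix $T\ge2$, and assign each of the $2^J$ hyper-rectangles an independent, uniformly drawn treatment. With probability tending to one as $J\to\infty$, every treatment satisfies*
$$\beta_k\le2\qquad\text{and}\qquad\kappa_k>J/12 .$$

For almost every rule, then, the sharp bounds have order $o(\epsilon^{J/12})$, while exogeneity alone leaves a width of order at least $\epsilon^2$. These are statements about $\epsilon\to0$ for a given rule, and the constants in Theorem 3.2 may grow with $J$. I do not claim that $1/12$ is optimal.

## 5 Various Treatment Effects

Equation (2.1) restricts each $G_k$ separately. Widths therefore add across treatments, and the bounds on the average treatment effect $E[Y_k-Y_{k'}]$ have exact order $\epsilon^{\min\{\kappa_k,\kappa_{k'}\}}$.

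Other effects are built from quantities of the form
$$\theta'=E\big[Y_k\,d'(S(V,q'))\big],$$
where $d':\{0,1\}^J\to\{0,1\}$ and $q'\in(0,1)^J$ are given. For a set $M$ of thresholds, let $\partial_M=\prod_{j\in M}\partial/\partial x_j$.

**Definition 4 (Relative Exponent).** $\kappa(d_k,d')$ is the smallest $t\ge0$ for which some $M\subseteq\{1,\dots,J\}$ and some weights $\mu$ on the types with $|\rho|\le t$ satisfy
$$\sum_\rho\mu_\rho(\partial_Md_k)^\rho\equiv0,\qquad\sum_\rho\mu_\rho(\partial_Md')^\rho\not\equiv0 .$$
It is infinite if there is no such $t$.

Taking $d'\equiv1$ recovers $\kappa_k$.

**Theorem 5.1.** *Let Assumptions 1–4 hold with $\mathcal Q=[\epsilon,1-\epsilon]^J$, and fix $q'$. As $\epsilon\to0$, the identified set for $\theta'$ has width $\asymp\epsilon^{\kappa(d_k,d')}$, where $\epsilon^\infty=0$. Moreover:*

*(a) $\kappa(d_k,d')=0$ if and only if some term of $d'$ is included in no leading term of $d_k$.*

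*(b) $\kappa(d_k,d')=\infty$ if and only if $d'=d_k$ or $d'\equiv0$.*

*(c) In all other cases, $1\le\kappa(d_k,d')\le r_k$.*

The exponent does not depend on $q'$. The theorem has two direct applications.

- **Effect on the treated.** The bounds on $E[Y_{k_2}-Y_{k_1}\mid D=k_3,Q(Z)=q']$ have exponent $\min\{\kappa(d_{k_1},d_{k_3}),\kappa(d_{k_2},d_{k_3})\}$.
- **Policy relevant effect.** A policy that moves a group to rules $(d'_1,\dots,d'_T)$ and thresholds $q'$ has exponent $\min_k\kappa(d_k,d'_k)$.

**Example 2 (Changing the Rule).** Take the binary treatment of Example 1, and replace it by the double hurdle $d_1'=x_1x_2$. Put weight $1$ on the types $(0,*)$ and $(1,*)$, and weight $-1$ on $(*,0)$ and $(*,1)$. This sends $d_1$ to zero and $d_1'$ to $x_2-x_1$. Both current treatments have a full-rank term, so neither has relative exponent zero. The bounds on the policy effect thus have order $\epsilon$, although those on the average treatment effect have order $\epsilon^2$.

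Tian (2025) also considers the ranked treatment assumption $m_1\le\dots\le m_T$. If the true MTRs are separated by a positive constant, imposing it leaves all these exponents for the hyper-rectangle model unchanged. The reason is that the perturbations in the proofs can be scaled down by a constant so as to preserve the ranking.

## 6 Conclusion

The value of stronger instruments in the hyper-rectangle model is summarized by one integer, which can be computed from the assignment rule before any data are collected. For monotone rules, the best single instrument value already gives the right order. For most rules, combining instrument values gives a much higher one.

Two questions remain open. One is the limiting value of $\kappa_k/J$ for random rules, if it exists. The other is the largest exponent that can hold for all treatments simultaneously when $T\ge3$.

## Appendix A: Proofs

The treatment $k$ is fixed, and its subscript is dropped where convenient. If $h_1,\dots,h_J$ are probability densities on $(0,1)$ with distribution functions $H_j$, then every multilinear $p$ satisfies
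$$\int p(S(v,q))\prod_jh_j(v_j)\,dv=p\big(H_1(q_1),\dots,H_J(q_J)\big). \tag{A.1}$$

**Lemma A.1.** *Let $u$ be continuous, with $|u|\le\delta$ and $\int d(S(v,q))u(v)f(v)\,dv=0$ for all $q\in\mathcal Q$. Then the data are also generated by a model in which $m_k$ is replaced by $m_k+\Delta u$ and the other MTRs are unchanged.*

*Proof.* Replace $G_k(\cdot\mid v)$ by $G_k(\cdot\mid v)+u(v)(\nu_1-\nu_0)$. This is a probability measure by Assumption 3, and (2.1) is unchanged. The potential outcomes can be taken independent given $V$. ∎

**Proof of Lemma 3.1.** The linear system $\langle\phi,d^\rho\rangle=1$, $\rho\in\mathcal R$, is solvable if and only if every relation $\sum_{\rho\in\mathcal R}\mu_\rho d^\rho\equiv0$ has $\sum_\rho\mu_\rho=0$. A relation with nonzero sum rescales to a null combination. ∎

**Proof of Theorem 3.1.** For each set of types, fix one null combination with exactly that support, if one exists. Also fix one $\phi$ as in Lemma 3.1, if one exists. These finitely many choices depend only on $d$. Let $K$ bound the absolute values of all the chosen $\mu_\rho$.

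(a) By the definition of $\tau$, the set $\mathcal R=\{\rho:\pi_\rho>\tau\}$ supports no null combination. Take the corresponding $\phi$. Two models that generate the data have the same $g$, and their values of $\int_{C_\rho}mf$ differ by at most $\bar Y\pi_\rho$. By (3.1),
$$W\le\bar Y\sum_{\rho\notin\mathcal R}\big|1-\langle\phi,d^\rho\rangle\big|\,\pi_\rho\le C\bar Y\tau .$$

(b) Take a chosen null combination $\mu$ with $\pi_\rho\ge\tau$ on its support. For each $\rho$, choose a continuous $\psi_\rho$ supported in the interior of $C_\rho$, with $\int\psi_\rho f=1$ and $0\le\psi_\rho\le2/\pi_\rho$. Put
$$u=a\sum_\rho\mu_\rho\psi_\rho,\qquad a=\frac{\delta\tau}{2K}.$$
The supports are disjoint, so $|u|\le\delta$. At the corner $q^x$, we have $\int d(S(v,q^x))uf=a\sum_\rho\mu_\rho d^\rho(x)=0$. Since $\int uf=a$, Lemma A.1 gives $W\ge\Delta a$.

(c) Let $h_{j,1}$, $h_{j,*}$ and $h_{j,0}$ be continuous probability densities supported in $(0,\underline q_j)$, $(\underline q_j,\overline q_j)$ and $(\overline q_j,1)$. Choose each to be at most two divided by the length of its interval. Put
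$$\psi_\rho(v)=\frac{\prod_jh_{j,\rho_j}(v_j)}{f(v)}\le\frac{2^J}{\underline f\operatorname{vol}(C_\rho)}\le\frac{2^J\bar f}{\underline f\,\pi_\rho}.$$
Define $u$ as in (b), now with $a=\delta\tau\underline f/(2^JK\bar f)$, so that $|u|\le\delta$.

Let $H(q)$ have entries $\int_0^{q_j}h_{j,*}$. For any $q$ in the box, (A.1) gives
$$\int d(S(v,q))\,uf=a\sum_\rho\mu_\rho\,d^\rho(H(q)).$$
The multilinear polynomial $\sum_\rho\mu_\rho d^\rho$ vanishes on $\{0,1\}^J$, hence everywhere. Lemma A.1 again gives $W\ge\Delta a$. ∎

**Proof of Theorem 3.2.** Since $\operatorname{vol}(C_\rho)=\epsilon^{|\rho|}(1-2\epsilon)^{J-|\rho|}$, Assumption 4 gives $\pi_\rho\asymp\epsilon^{|\rho|}$. Thus $\tau\asymp\epsilon^\kappa$, and Theorem 3.1 gives the first claim.

For the second, let $\eta=\inf_{q\in\mathcal Q}\Pr(D\ne k\mid Q(Z)=q)$. By Assumption 4 and (A.1), this probability is $\asymp1-d(q)$. A multilinear function attains its minimum over a box at a corner, and
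$$1-d(q^x)=\sum_{y:\,d(y)=0}\epsilon^{\operatorname{dist}(x,y)}(1-\epsilon)^{J-\operatorname{dist}(x,y)} .$$
Hence $\eta\asymp\epsilon^\beta$. Manski's bounds give $W^{IV}\le\bar Y\eta$.

Conversely, take the potential outcomes independent given $V$, which does not affect the data. By Assumption 3, the law of $(Y_1,\dots,Y_T,D)$ given $Q(Z)=q$ dominates $\delta^T\nu_0^{\otimes T}\otimes\lambda_q$. Here $\lambda_q$ is the law of $D$ restricted to $\{D\ne k\}$ and scaled down to mass $\eta$.

In this component, replace the $k$th factor $\nu_0$ by $\nu_1$. The law of $(Y,D)$ is unchanged. The change in the law of $(Y_1,\dots,Y_T)$ is the same for every $q$, so independence from $Z$ is preserved. The mean of $Y_k$ rises by $\delta^T\eta\Delta$. Thus $W^{IV}\asymp\eta$. ∎

**Proof of Theorem 3.3.** *Lower bound.* Use the construction in the proof of Theorem 3.1(c), with a null combination of order $\kappa$ and smooth densities. Take $h_{j,*}$ fixed and supported in $(1/4,3/4)$. Take $h_{j,1}(v)=\epsilon^{-1}h(v/\epsilon)$ and $h_{j,0}(v)=h_{j,1}(1-v)$, for a fixed smooth density $h$ with compact support in $(0,1)$.

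Since $\|1/f\|_s<\infty$, we have $\|\psi_\rho\|_s=O(\epsilon^{-|\rho|-s})$. For $a=c\,\epsilon^{\kappa+s}$ with $c$ small, $|u|\le\delta$ and $\|m+\Delta u\|_s\le B$. Lemma A.1 gives $W\ge\Delta a$.

*Upper bound.* The argument is Richardson extrapolation. Fix $\phi$ with $\langle\phi,d^\rho\rangle=1$ for all $|\rho|<\kappa$. For $t\in[\epsilon,1/4]$, let $\hat\theta(t)$ be $\langle\phi,g\rangle$ computed at the corners of $[t,1-t]^J$. This quantity is identified.

Apply (3.1) to that box, and write the indicator of each middle interval as one minus the indicators of the two tails. Then $\theta-\hat\theta(t)$ is a fixed linear combination of integrals of $mf$. In each integral, some $i\ge\kappa$ coordinates lie in specified tails of length $t$, and the rest are unrestricted. Such an integral equals
$$t^i\int_{[0,1]^i}F(tw)\,dw,$$
where $F$ is obtained from $mf$ by integration and reflection. The norm $\|F\|_s$ is bounded uniformly over admissible $m$. Taylor's theorem gives
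$$\theta-\hat\theta(t)=P(t)+O(t^{\kappa+s}),$$
uniformly in $m$. Here $P$ is a polynomial with $P(0)=0$ and degree less than $n=J+\lceil s\rceil$.

The weights $w_i=(-1)^{i-1}\binom ni$, $i=1,\dots,n$, sum to one. They satisfy $\sum_iw_iP(i\epsilon)=P(0)=0$, because the $n$th difference of $P$ vanishes. For $n\epsilon\le1/4$, every admissible $\theta$ is therefore within $O(\epsilon^{\kappa+s})$ of the identified number $\sum_iw_i\hat\theta(i\epsilon)$. ∎

**Lemma A.2.** *For each $y\in\{0,1\}^J$ and $r\ge0$, there are weights $\mu^y$ on the types with $|\rho|\le r$ such that $\sum_\rho\mu^y_\rho\,p^\rho\equiv p(y)$ for every multilinear $p$ of degree at most $r$.*

*Proof.* For $I\subseteq\{1,\dots,J\}$, let $\rho_I$ equal $y$ on $I$ and $*$ elsewhere. By multilinearity,
$$p\big(x+t(y-x)\big)=\sum_It^{|I|}(1-t)^{J-|I|}\,p^{\rho_I}(x).$$
Let $\Lambda$ send a polynomial in $t$ to the sum of its coefficients on $t^0,\dots,t^r$. The left side has degree at most $r$ in $t$, so $\Lambda$ sends it to its value at $t=1$, which is $p(y)$. Set $\mu^y_{\rho_I}=\Lambda\big(t^{|I|}(1-t)^{J-|I|}\big)$. This vanishes when $|I|>r$. ∎

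**Proof of Theorem 4.1.** (a) Let $x$ attain the maximum in the definition of $\beta$. Then $d^\rho(x)=1$ whenever $|\rho|<\beta$. Evaluation at $x$ is a valid $\phi$ for these types, so Lemma 3.1 gives $\kappa\ge\beta$.

A single type with $d^\rho\equiv0$ is a null combination, so $\kappa\le\gamma$. Finally, apply Lemma A.2 at a zero $y$ of $d$, with $r=r_k$. The choices $p=d$ and $p=1$ show that $\mu^y$ is a null combination, so $\kappa\le r_k$.

(b) After reflecting coordinates, $d$ is nondecreasing. It has a zero $y$ within distance $\beta$ of $(1,\dots,1)$. Put $\rho_j=0$ where $y_j=0$, and $\rho_j=*$ elsewhere. Then $\rho(x)\le y$ for all $x$, so $d^\rho\equiv0$. Hence $\gamma\le\beta$, and (a) gives equality.

(c) The common average is that of $d$, which is positive. A suitable constant $\phi$ therefore satisfies $\langle\phi,d^\rho\rangle=1$ for all $|\rho|\le t$.

(d) A function with one zero has $\beta=J$, and the two parity functions are $(J-1)$-resilient. This proves sufficiency.

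Now suppose $\kappa=J$, and take $\phi$ valid for all $|\rho|\le J-1$. Let $A=\sum_x\phi(x)$. Fix $j$, and let $\alpha_0$ and $\alpha_1$ be the sums of $\phi$ over $\{x_j=0\}$ and $\{x_j=1\}$, so that $\alpha_0+\alpha_1=A$. An edge of the cube in direction $j$ is a type with $|\rho|=J-1$. The values $(u_0,u_1)$ of $d$ at its ends therefore satisfy
$$\alpha_0u_0+\alpha_1u_1=1 .$$
In particular, no edge has values $(0,0)$.

If no edge has values $(1,1)$, then $d$ changes along every edge and is a parity function. Otherwise $A=1$. Suppose in this case that $d$ has two zeros, differing in coordinate $j$. Their edges in direction $j$ have values $(0,1)$ and $(1,0)$. This forces $\alpha_0=\alpha_1=1$ and $A=2$, a contradiction. ∎

**Proof of Theorem 4.2.** The values of $d=d_k$ are independent Bernoulli variables with mean $1/T$. With probability tending to one, $d$ is nonconstant. If $\beta\ge3$, then $d=1$ on some Hamming ball of radius two. This has probability at most $2^J2^{-1-J-\binom J2}\to0$.

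Let $t=\lfloor J/12\rfloor$ and $\mathcal R=\{\rho:|\rho|\le t\}$. Put $N=|\mathcal R|$ and $L=\sum_{i\le t}\binom Ji$, so that $N\le2^tL$. The standard entropy bound gives $L\le2^{0.414J}$, since the binary entropy of $1/12$ is below $0.414$. Put $n=2NT$. Because $2(0.414)+1/6<1$,
$$nL\le2T\,2^tL^2\le2^{J-t}\qquad\text{for large }J. \tag{A.2}$$

It suffices to show that the functions $d^\rho$, $\rho\in\mathcal R$, are linearly independent with probability tending to one. There is then no null combination of order at most $t$, so $\kappa\ge t+1>J/12$. Equivalently, I show that the rows
$$R_x=\big(d(\rho(x))\big)_{\rho\in\mathcal R},\qquad x\in\{0,1\}^J,$$
span $\mathbb R^{\mathcal R}$. Rows are exposed one at a time, as in Komlós (1967). The rows share entries, so they must be chosen adaptively. Exposing $R_x$ reveals $d$ on the $L$ points within distance $t$ of $x$.

Suppose that fewer than $n$ rows have been exposed and that they do not span. Make the following choices by a fixed rule, using only the revealed values.

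1. Choose $\mu\ne0$ orthogonal to the exposed rows.
2. Choose a type $\sigma$ that maximizes $|\sigma|$ subject to $\mu_\sigma\ne0$, and let $I=\{j:\sigma_j\ne*\}$.
3. Choose an unrevealed point $y$ that agrees with $\sigma$ on $I$. One exists by (A.2), since at least $2^{J-t}$ points agree with $\sigma$ on $I$.
4. Let $x$ be $y$ with the coordinates in $I$ flipped, and expose $R_x$.

We have $\sigma(x)=y$. Any $\rho$ with $\rho(x)=y$ must agree with $\sigma$ on $I$. If also $\mu_\rho\ne0$, then $\rho=\sigma$ by maximality. Therefore
$$\mu\cdot R_x=\mu_\sigma d(y)+(\text{terms not involving }d(y)).$$
Condition on the past and on all values other than $d(y)$. At most one of the two values of $d(y)$ makes this expression zero, and each value has probability at least $1/T$. So the rank increases with conditional probability at least $1/T$.

The probability that the rows fail to span after $n$ steps is consequently at most
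$$\Pr\big(\operatorname{Bin}(2NT,1/T)<N\big)\le e^{-N/4},$$
by the Chernoff bound. A union bound over the $T$ treatments completes the proof. ∎

**Proof of Theorem 5.1.** Write $\kappa'=\kappa(d,d')$.

*Parts (a)–(c).* The only type with $|\rho|=0$ is $(*,\dots,*)$. Hence $\kappa'=0$ exactly when some $M$ has $\partial_Md\equiv0$ and $\partial_Md'\not\equiv0$. A derivative $\partial_Mp$ is nonzero exactly when $M$ is included in a term of $p$. This proves (a).

If $d'\in\{0,d\}$, clearly $\kappa'=\infty$. Suppose that $d'\notin\{0,d\}$ and $\kappa'\ne0$. By (a), $d'$ has degree at most $r_k$. Since $d$ and $d'$ are linearly independent, there are numbers $a_y$ with
$$\sum_ya_yd(y)=0\ne\sum_ya_yd'(y).$$
Taking $M=\emptyset$ and $\mu=\sum_ya_y\mu^y$, with $\mu^y$ from Lemma A.2, gives $\kappa'\le r_k$. This proves (b) and (c).

For small $\epsilon$, the point $q'$ lies in the interior of $\mathcal Q$. If $\kappa'=\infty$, then $\theta'$ is observed or zero. Assume from now on that $\kappa'$ is finite.

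*Lower bound.* Take $(M,\mu)$ attaining $\kappa'$. The derivatives in Definition 4 do not involve the coordinates in $M$, so we may assume that $\rho_j=*$ for $j\in M$ whenever $\mu_\rho\neq0$. Choose $\xi\in\{0,1\}^J$ at which $P'=\sum_\rho\mu_\rho(\partial_Md')^\rho$ is nonzero.

Fix continuous probability densities $h_j^-$ and $h_j^+$ with compact supports in $(0,q_j')$ and $(q_j',1)$. For small $\epsilon$, these supports lie in $(\epsilon,1-\epsilon)$. Define $\psi_\rho$ as in the proof of Theorem 3.1(c), with
$$h_{j,*}=\begin{cases}h_j^--h_j^+,&j\in M,\\ h_j^-,&j\notin M,\ \xi_j=1,\\ h_j^+,&j\notin M,\ \xi_j=0.\end{cases}$$
Let $H_j(q_j)=\int_0^{q_j}h_{j,*}$. For $j\in M$, the function $h_{j,*}$ has total mass zero. Applying (A.1) to $h_j^-$ and $h_j^+$ separately gives, for $q\in\mathcal Q$ and multilinear $p$,
$$\int p(S(v,q))\,\psi_\rho f=\prod_{j\in M}H_j(q_j)\cdot(\partial_Mp)^\rho(H(q)).$$

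Put $u=c\,\epsilon^{\kappa'}\sum_\rho\mu_\rho\psi_\rho$. Since $|\psi_\rho|=O(\epsilon^{-|\rho|})$, we have $|u|\le\delta$ for small $c$. The display with $p=d$ shows that Lemma A.1 applies. At $q'$, we have $H_j=1$ for $j\in M$ and $H_j=\xi_j$ otherwise. The display with $p=d'$ therefore shows that $\theta'$ changes by $c\,\Delta P'(\xi)\,\epsilon^{\kappa'}$.

*Upper bound.* The case $\kappa'=0$ is trivial, so let $\kappa'\geq1$. Cut coordinate $j$ at $\epsilon$, $q_j'$ and $1-\epsilon$, and call the two outer intervals tails. This divides the cube into $4^J$ cells.

Let $m$ and $\tilde m$ be the MTRs of two models that generate the data. Let $\lambda\in(\mathbb R^4)^{\otimes J}$ list the integrals of $(\tilde m-m)f$ over the cells. Equality of $E[YD_k\mid Q(Z)=q]$ on the grid $\prod_j\{\epsilon,q_j',1-\epsilon\}$ can be written as $\mathsf A\lambda=0$. The difference in $\theta'$ can be written as $\mathsf a\lambda$. Neither the matrix $\mathsf A$ nor the row vector $\mathsf a$ depends on $\epsilon$.

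Let $U$ be the span of the cells with fewer than $\kappa'$ tail coordinates. I claim that
$$w\in U,\quad\mathsf Aw=0\quad\Longrightarrow\quad\mathsf aw=0. \tag{A.3}$$
Given (A.3), there is a row vector $\phi$, independent of $\epsilon$, such that $\mathsf a-\phi\mathsf A$ vanishes on $U$. Then $\mathsf a\lambda=(\mathsf a-\phi\mathsf A)\lambda$ involves only cells with at least $\kappa'$ tail coordinates. On each of these, $|\lambda|\le\bar Y\bar f\epsilon^{\kappa'}$, which proves the bound.

To prove (A.3), use the following basis in each coordinate:

- $e_1$ is the lower tail, and $e_0$ is the upper tail;
- $e_*$ is the interval $[q_j',1-\epsilon)$;
- $e_\partial$ is the interval $[\epsilon,q_j')$ minus $e_*$.

Every $w\in U$ has an expansion
$$w=\sum_M\sum_\rho\mu^M_\rho\ \bigotimes_{j\in M}e_\partial\ \otimes\bigotimes_{j\notin M}e_{\rho_j},$$
in which $\rho_j=*$ on $M$ and $|\rho|<\kappa'$. Put
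$$P_M=\sum_\rho\mu_\rho^M(\partial_Md)^\rho,\qquad P'_M=\sum_\rho\mu^M_\rho(\partial_Md')^\rho .$$

At a grid point $q$, let $E=\{j:q_j=q_j'\}$ and $x_j=\mathbb 1\{q_j=1-\epsilon\}$. On $e_*$ we have $S_j=x_j$. The vector $e_\partial$ acts as $\partial/\partial x_j$ if $j\in E$, and as zero otherwise. Hence
$$(\mathsf Aw)(q)=\sum_{M\subseteq E}P_M(x),\qquad\mathsf aw=\sum_MP'_M(0).$$

Suppose $\mathsf Aw=0$. The coordinates of $x$ outside $E$ are arbitrary, and $P_E$ does not depend on those in $E$. Induction on $|E|$ therefore gives $P_E\equiv0$ for every $E$. Each $\mu^M$ uses only types with $|\rho|<\kappa'$, so Definition 4 gives $P'_M\equiv0$ for every $M$. Thus $\mathsf aw=0$. ∎
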